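# Stochastic Submodular Maximization without Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Asadpour, Nazerzadeh and Saberi that the adaptivity gap of stochastic submodular maximization under a cardinality constraint is at most $\frac{e}{e-1}$. Suppose that each selected element survives with probability $t$, and let $M(t)$ be the best non-adaptive value. Exchanging one element at a time shows that $M(t)+M'(t)$ is at least the adaptive optimum, and one integration finishes the proof. No relaxation, Poisson process or rounding is needed. The same exchange argument shows that the non-adaptive greedy policy earns half of the adaptive optimum.

## 1 Introduction

Submodular functions are the standard model of diminishing returns in combinatorial optimization. On the cube $[0,1]^n$, they are the functions that satisfy

$$f(x\vee y)+f(x\wedge y)\le f(x)+f(y),$$

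with the maximum $\vee$ and the minimum $\wedge$ taken in each coordinate. Choosing $k$ customers for a promotion, $k$ projects to fund, or $k$ sites for sensors often amounts to maximizing such a function.

In these applications the contribution of an element is random, and it is seen only after the element is selected. An *adaptive* policy looks at each outcome before making its next choice, while a *non-adaptive* policy commits to a set at the start. The *adaptivity gap* is the largest possible ratio between the best values of the two kinds of policy.

The main theorem of Asadpour, Nazerzadeh and Saberi [4, Theorem 7] says that, for monotone $f$ and independent outcomes, some non-adaptive policy earns a $1-\frac1e$ fraction of the adaptive optimum. It also says that a $(1-\frac1e)^2$ fraction can be earned non-adaptively in polynomial time. The first constant is best possible [3].

**Our Results:** We prove both parts of this theorem from the definitions. In Section 3 we bound the adaptive optimum in terms of any set whose elements are at least as useful as their possible replacements. Applied to the greedy set, this bound gives the polynomial-time part, with $\frac12$ in place of $(1-\frac1e)^2\approx 0.40$. In Section 4 we apply it to the set that is best when elements survive with probability $t$, and obtain the factor $1-\frac1e$. Neither proof uses an outside result. Given the exchange property of bases, both extend to matroids (Section 4.1).

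### 1.1 Related Work

We begin with the existing proofs, and then turn to the sources of our argument.

The proof in [4], and its extension to matroids by Asadpour and Nazerzadeh [3], follow the method of Călinescu et al. [8] and Vondrák [17]. There are three stages. A policy is first bounded by a relaxation $f^+(y)$, where $y$ is its vector of selection probabilities. A second extension $f^*$ and a family of Poisson clocks then compare $f^+(y)$ with independent sampling from $y$. Finally, a convexity lemma and pipage rounding [2] turn $y$ into a feasible set. The polynomial-time part also needs the greedy theorem of Nemhauser et al. [15].

For set functions, the clocks can be avoided, either directly [9] or by analyzing the continuous greedy algorithm against $f^+$ [1]. These arguments still end at a fractional point, which has to be rounded. Our proof keeps two things from this line of work: the elementary inequality (2) below, which underlies the bound $f^+\le f^*$, and the final integration. It has nothing to round, because the quantity it follows ends at the non-adaptive optimum by definition.

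The earlier bounds we know that work directly with feasible sets have weaker constants. Gupta et al. [14] and Bradac et al. [5] sample a path of the decision tree and get gaps of 3 and 2, respectively, under much more general constraints. D'Angelo et al. [10] show that the non-adaptive greedy policy earns $\frac12(1-e^{-2})\approx0.43$ of the adaptive optimum. Udwani [16] obtains $\frac12$ for a non-adaptive greedy algorithm in online welfare maximization with stochastic outcomes.

The ideas closest to ours come from deterministic maximization over a matroid. The charging argument in Lemma 1 goes back to Fisher et al. [12]. Filmus and Ward [11] run local search on a potential built from random subsets of the current solution. Ganz Rozenman et al. [13] score a base by the same function $F_t$ that we use, and avoid rounding by making random swaps at Poisson times as $t$ grows. Buchbinder et al. [7] give a version of that algorithm without the Poisson process. What we add is to take an exact maximizer of $F_t$ at each $t$, so that there is no process to analyze, and to compare it with adaptive policies.

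## 2 Problem Definition

Let $N=\{1,\dots,n\}$ and $1\le k\le n$. The outcomes $X_1,\dots,X_n$ are independent random variables in $[0,1]$ with arbitrary distributions. The function $f:[0,1]^n\to\mathbb R_{\ge0}$ is measurable, monotone and submodular. (Monotonicity is also used in [4], and the gap is unbounded without it [3].) For $S\subseteq N$, let $X_S$ be the vector with entries $X_i$ on $S$ and $0$ elsewhere. The value of $S$ is

$$F(S)=\mathrm E[f(X_S)].$$

As in [4], algorithms have an oracle for $F$. We write $S+i$ and $S-j$ for adding and removing an element.

An adaptive policy, possibly randomized, selects at most $k$ distinct elements one after another and sees the outcome of each. If $T$ is the random set it selects, its value is $\mathrm E[f(X_T)]$. Let $\mathrm{OPT}$ be the supremum of these values. A policy does not see $X_i$ before selecting $i$, so the event $i\in T$ is determined by the other outcomes and the policy's coins. Hence *the event $i\in T$ is independent of $X_i$*.

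For vectors $z\le z'$ and $v$ we have

$$0\le f(z'\vee v)-f(z')\le f(z\vee v)-f(z). \tag{1}$$

This follows from monotonicity and submodularity, since $z\vee v$ and $z'$ have maximum $z'\vee v$ and minimum at least $z$. Define the marginal value of $i$ at a fixed vector $z$ by

$$m_i(z)=\mathrm E[f(z\vee X_{\{i\}})]-f(z).$$

Each $m_i$ is a deterministic function on the cube. By (1), it is nonnegative and nonincreasing.

### 2.1 An Example: Covering Targets

The tight instance of [3] shows what to aim for; it is not used in the proofs. There are $r$ targets and $k=r^2$. Each target has $r^2$ elements of its own, each of which covers it with probability $\frac1r$, and $f$ counts the covered targets. Here $\mathrm{OPT}=(1-o(1))r$, and the best fixed set takes $r$ elements per target [3].

If each element of this set survives with probability $t$, its value is $r\big(1-(1-\frac tr)^r\big)\approx r(1-e^{-t})$. The derivative in $t$ is about $re^{-t}$. So the value and its derivative add up to about $\mathrm{OPT}$ for every $t$. We will show that in every instance this sum is at least $\mathrm{OPT}$, provided the set is the best one for the given $t$.

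## 3 An Exchange Bound and the Greedy Policy

In the following lemma, think of $Z$ as the outcome of a set $S$, and of $Z_j$ as a part of that outcome which does not involve $j$. The hypothesis says that $j$ adds as much to $Z_j$ as any element outside $S$ would.

**Lemma 1.** *Let $|S|=k$, and let $Z$ and $Z_j$, for $j\in S$, be random vectors in $[0,1]^n$ with $Z_j\le Z$. Suppose that $\mathrm E[m_i(Z_j)]\le \mathrm E[m_j(Z_j)]$ for all $j\in S$ and $i\notin S$. Then*

$$\mathrm{OPT}\le \mathrm E[f(Z)]+\sum_{j\in S}\mathrm E[m_j(Z_j)].$$

*Proof.* Let $T$ be the set selected by an adaptive policy, and fix a vector $z$. Adding the outcomes of $T$ to $z$ one at a time and using (1) gives

$$f(X_T)\le f(z\vee X_T)\le f(z)+\sum_{i\in T}\big(f(z\vee X_{\{i\}})-f(z)\big).$$

Since the event $i\in T$ is independent of $X_i$, taking expectations yields

$$\mathrm E[f(X_T)]\le f(z)+\sum_{i\in N}\Pr[i\in T]\,m_i(z). \tag{2}$$

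This holds for every $z$, so we may average it over the distribution of $Z$. With $w_i=\mathrm E[m_i(Z)]$, we get

$$\mathrm E[f(X_T)]\le \mathrm E[f(Z)]+\mathrm E\Big[\sum_{i\in T}w_i\Big].$$

Now fix any value of $T$. Charge each element of $T\cap S$ to itself, and charge the elements of $T\setminus S$ to distinct elements of $S\setminus T$. This is possible because $|T|\le|S|$. If $i$ is charged to $j$, then $i=j$ or $i\notin S$. Using $Z_j\le Z$ and then the hypothesis,

$$w_i\le \mathrm E[m_i(Z_j)]\le \mathrm E[m_j(Z_j)].$$

No element is charged twice and marginal values are nonnegative, so $\sum_{i\in T}w_i\le\sum_{j\in S}\mathrm E[m_j(Z_j)]$. ∎

The *non-adaptive greedy policy* starts from the empty set and, $k$ times, adds a new element that increases $F$ the most. It makes $O(nk)$ oracle calls.

**Corollary 2.** *The greedy set $S$ satisfies $F(S)\ge\frac12\mathrm{OPT}$.*

*Proof.* Let $P_j$ be the set of elements added before $j$, and take $Z=X_S$ and $Z_j=X_{P_j}$. For $i\notin P_j$, independence gives $\mathrm E[m_i(Z_j)]=F(P_j+i)-F(P_j)$. The greedy rule therefore supplies the hypothesis of Lemma 1. The sum in its conclusion telescopes, and $\mathrm{OPT}\le 2F(S)-F(\emptyset)\le 2F(S)$. ∎

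If the oracle has additive error $\eta$, each charge in Lemma 1 loses at most $2\eta$, and the bound becomes $F(S)\ge\frac12\mathrm{OPT}-k\eta$.

## 4 Adaptivity Gap: An Upper Bound of $e/(e-1)$

We now come to the theorem of [4].

**Theorem 3.** *Some set $S$ of size $k$ has $F(S)\ge(1-\frac1e)\mathrm{OPT}$. A set of size $k$ with value at least $\frac12\mathrm{OPT}\ge(1-\frac1e)^2\,\mathrm{OPT}$ can be found in polynomial time.*

In Corollary 2 the sum in Lemma 1 telescoped. This time we choose the vectors so that the sum is a derivative.

For $t\in[0,1]$, let $R$ contain each element of $N$ with probability $t$, independently of the other elements and of all outcomes. Define

$$F_t(S)=\mathrm E[f(X_{S\cap R})]=\sum_{A\subseteq S}t^{|A|}(1-t)^{|S\setminus A|}F(A).$$

This is a polynomial in $t$, and $F_1=F$. For $i\notin A$, the event $i\in R$, the outcome $X_i$ and the vector $X_{A\cap R}$ are independent. Conditioning on whether $i\in R$ thus gives

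$$F_t(A+i)=F_t(A)+t\,\mathrm E[m_i(X_{A\cap R})]. \tag{3}$$

**Lemma 4.** *Let $0<t<1$, and let $S$ maximize $F_t$ among the sets of size $k$. Then, with $S$ held fixed in the derivative,*

$$\mathrm{OPT}\le F_t(S)+\frac{d}{dt}F_t(S).$$

*Proof.* Take $Z=X_{S\cap R}$ and $Z_j=X_{(S-j)\cap R}$. For $j\in S$ and $i\notin S$, the choice of $S$ and (3) with $A=S-j$ give

$$0\le F_t(S)-F_t(S-j+i)=t\,\big(\mathrm E[m_j(Z_j)]-\mathrm E[m_i(Z_j)]\big).$$

So Lemma 1 applies, and $\mathrm{OPT}\le F_t(S)+\sum_{j\in S}\mathrm E[m_j(Z_j)]$.

To identify the sum, give each $j\in S$ its own survival probability $t_j$. The conditioning behind (3) shows that $\mathrm E[f(Z)]$ is affine in $t_j$ with slope $\mathrm E[m_j(Z_j)]$. By the chain rule, when all $t_j$ equal $t$ these slopes add up to $\frac d{dt}F_t(S)$. ∎

*Proof of Theorem 3.* Let $M(t)=\max_{|S|=k}F_t(S)$. As a maximum of finitely many polynomials, $M$ is continuous. Distinct polynomials agree at only finitely many points, so $[0,1]$ splits into finitely many intervals, on each of which a single set attains the maximum. Inside each interval, Lemma 4 gives

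$$\big(e^tM(t)\big)'=e^t\big(M(t)+M'(t)\big)\ge e^t\,\mathrm{OPT}.$$

Integrating over $[0,1]$, we obtain $eM(1)-M(0)\ge(e-1)\mathrm{OPT}$. Since $M(0)\ge0$ and $M(1)=\max_{|S|=k}F(S)$, the first claim follows. The second is Corollary 2. ∎

### 4.1 An Extension: Matroid Constraints

Suppose that every policy must select an independent set of a given matroid, and define $\mathrm{OPT}$ accordingly. The greedy policy now considers only elements that keep its set independent, and stops at a base.

We use Brualdi's exchange theorem [6]: for any bases $S$ and $B$ there is a bijection $h:B\setminus S\to S\setminus B$ such that $S-h(i)+i$ is a base for every $i\in B\setminus S$. The first claim below is the upper bound of [3, Theorem 1].

**Corollary 5.** *Under a matroid constraint, some base $S$ has $F(S)\ge(1-\frac1e)\mathrm{OPT}$, and the greedy base has value at least $\frac12\mathrm{OPT}$.*

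*Proof.* In Lemma 1, let $S$ be a base, and assume the hypothesis only for the pairs $i,j$ such that $S-j+i$ is a base. Extend $T$ to a base $B$ and charge each $i\in T\setminus S$ to $h(i)$. Only such pairs are used, so the conclusion of the lemma still holds.

A base maximizing $F_t$ satisfies this weaker hypothesis, so the proofs of Lemma 4 and Theorem 3 apply with maxima taken over bases. The greedy base satisfies it too: if $S-j+i$ is a base, then its subset $P_j+i$ is independent, and so $i$ was available when $j$ was chosen. ∎

## References

1. M. Adamczyk, M. Sviridenko, and J. Ward. Submodular stochastic probing on matroids. *Math. Oper. Res.*, 41(3), 2016.
2. A. A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 8(3):307–328, 2004.
3. A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016. arXiv:0908.2788.
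4. A. Asadpour, H. Nazerzadeh, and A. Saberi. Stochastic submodular maximization. In *WINE*, 2008.
5. D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*, 2019. arXiv:1902.01461.
6. R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1:161–167, 1969.
7. N. Buchbinder, M. Feldman, S. Liu, and S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.
8. G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.
9. C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 43(6), 2014. arXiv:1105.4593.
10. G. D'Angelo, D. Poddar, and C. Vinci. Improved approximation factor for adaptive influence maximization via simple greedy strategies. In *ICALP*, 2021. arXiv:2007.09065.
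11. Y. Filmus and J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. In *FOCS*, 2012. arXiv:1204.4526.
12. M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 8:73–87, 1978.
13. A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.
14. A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*, 2017. arXiv:1608.00673.
15. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 14:265–294, 1978.
16. R. Udwani. Optimality of non-adaptive algorithms in online submodular welfare maximization with stochastic outcomes. arXiv:2403.18059, 2024.
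17. J. Vondrák. *Submodularity in combinatorial optimization.* PhD thesis, Charles University, Prague, 2007.
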